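# On Minimax Optimality and Uniqueness of Fixed-Step First-Order Methods under Weighted Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Progress in smooth convex minimization is measured by distance to a minimizer, by suboptimality, or by gradient norm. Grimmer, Jo, and Park showed that three pairings of these measures have unique optimal fixed-step methods. We ask which inequalities between weighted sums of all three measures can be guaranteed in $N$ steps, and answer this whenever the initial distance has positive weight. An inequality is attainable exactly when a certain path of $N$ short chords exists on a sphere whose curvature is the weight on the final distance. This is a convex feasibility problem in $2N+2$ variables, and it has as many solutions as there are methods: none, one, or infinitely many. Hence every such design problem has an optimal method, which is unique and explicit in terms of the path unless its rate equals a trivial lower bound. As applications, we show that Lemniscate acceleration satisfies the same inequality as an exact proximal step of length $\Theta(N^2)$, and we find the fastest method whose final suboptimality is paid for by its decrease in squared distance.

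## 1 Introduction

Let $f\colon\mathbb R^d\to\mathbb R$ be convex with an $L$-Lipschitz gradient, let $x_\star$ be any one of its minimizers, and write $f_\star=f(x_\star)$. We rescale so that $L=1$. Given $N\ge1$, a fixed-step method is a unit lower triangular matrix $W$, indexed by $0,\dots,N$, that generates

$$x_n=x_0-\sum_{i<n}W_{n,i}\,g_i,\qquad g_i=\nabla f(x_i).$$

For nonnegative weights $w=(w_D,w_F,w_G)$, define

$$\mathcal M_w(x)=\frac{w_D}{2}\|x-x_\star\|^2+w_F\,(f(x)-f_\star)+\frac{w_G}{2}\|\nabla f(x)\|^2 .$$

Throughout, the initial weights are $a=(1,a_F,a_G)$ and the final weights are $c=(c_D,c_F,c_G)\neq0$. We say that $W$ *guarantees* $(a,c)$ if $\mathcal M_c(x_N)\le\mathcal M_a(x_0)$ for all $(f,x_0,x_\star)$. The associated design problem is

$$r(a,c)=\inf_W\ \sup\{\mathcal M_c(x_N):\mathcal M_a(x_0)\le1\}.\tag{1}$$

Grimmer, Jo, and Park [1] treated the case of one measure at each end. For $a=(1,0,0)$, they proved that OGM [2] uniquely solves (1) when $c=(0,1,0)$, and that Lemniscate acceleration [3] uniquely solves it when $c=(0,0,1)$. They proved the same for OGM-G [4] under an initial suboptimality bound. This leaves open how the measures trade off against one another, which methods lie between the known ones, and whether uniqueness is peculiar to unmixed criteria.

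Our answer is geometric. Introduce the partial sums

$$\kappa=c_D,\qquad \alpha=\kappa+c_F,\qquad \beta=\alpha+c_G,\qquad \alpha_0=1+a_F,\qquad \beta_0=\alpha_0+a_G .$$

For points $P=(E,D,R)\in\mathbb R^3$, let

$$\chi(P,P')=R+R'-\kappa RR'-EE'-\beta DD',\qquad H=1-\kappa R .$$

A *path* for $(a,c)$ is a sequence $P_0,\dots,P_{N+1}$ with all $E_i,D_i,H_i\ge0$ such that

- **(P1)** $\chi(P_0,P_0)=-\beta_0D_0^2$, and $\chi(P_i,P_i)=0$ for $i\ge1$;
- **(P2)** $E_0\le\alpha_0D_0$, $(E_{N+1},D_{N+1})=(1,0)$, and $\alpha D_i\le1$ for all $i$;
- **(P3)** $\chi(P_0,P_1)\le0$, and $\chi(P_i,P_{i+1})\le D_iE_{i+1}$ for $1\le i\le N$.

For $i\ge1$, condition (P1) places $(E_i,\sqrt\beta D_i,H_i/\sqrt\kappa)$ on a sphere of curvature $\kappa$, which becomes a plane when $\kappa=0$. There $2\chi$ is the squared chord length. The extra point $P_0$ determines where the path may begin. Our main results are the following.

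**Theorem 1.1.** *Let $d\ge N+2$. The number of methods guaranteeing $(a,c)$ equals the number of paths for $(a,c)$, and is zero, one, or infinite. When it is one, the method is given, with $g_{-1}=0$, by*

$$x_n-g_n=x_0-g_0-\sum_{j=0}^{n}\frac{\chi(P_j,P_{n+1})}{D_jE_{n+1}}\,(g_j-g_{j-1}).\tag{2}$$

**Theorem 1.2.** *Let $d\ge N+2$. The infimum in (1) is attained, and $r(a,c)$ is the least $r>0$ for which $(a,c/r)$ has a path. One always has $r(a,c)\ge c_D$. If $r(a,c)>c_D$, in particular if $c_D=0$, the optimal method is unique.*

The bound $r\ge c_D$ comes from $f\equiv0$. Uniqueness can fail at this bound, since gradient descent with any stepsize in $[0,1]$ is optimal for $a=c=(1,0,0)$.

Two cases have especially simple solutions. An exact proximal step, defined by $x_N=x_0-\lambda\nabla f(x_N)$, satisfies

$$\tfrac12\|x_N-x_\star\|^2+\lambda\,(f(x_N)-f_\star)+\tfrac{\lambda(\lambda+1)}2\|\nabla f(x_N)\|^2\le\tfrac12\|x_0-x_\star\|^2.\tag{3}$$

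Let $\Omega_N$ be the Lemniscate parameter recalled in Section 5. It satisfies $\Omega_N\ge(N+1)^2/\varpi^2$, where $\varpi\approx2.622$ is the lemniscate constant [3].

**Theorem 1.3.** *Let $d\ge N+2$. Lemniscate acceleration satisfies (3) with $\lambda=\Omega_N-1$. No other fixed-step method does, and none allows a larger $\lambda$. Moreover, for $a=(1,0,0)$ one has $r(a,c)\ge\beta/\Omega_N^2$, with equality if and only if $\kappa\,\Omega_N^2\le\beta$ and $\alpha\,\Omega_N\le\beta$. For all such $c$, Lemniscate acceleration is the unique optimal method.*

Dropping the gradient term from (3) leads to a new method.

**Theorem 1.4.** *Let $d\ge N+2$. There is a largest $\lambda=\lambda_N$ for which a fixed-step method guarantees*

$$\lambda\,(f(x_N)-f_\star)\le\tfrac12\|x_0-x_\star\|^2-\tfrac12\|x_N-x_\star\|^2,$$

*and exactly one method attains it. It is the largest $\lambda$ admitting angles $0=\vartheta_0<\dots<\vartheta_N=\arctan\sqrt\lambda$ with*

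$$\sqrt{\lambda(\lambda+1)}\,\bigl(1-\cos(\vartheta_{i+1}-\vartheta_i)\bigr)=\sin\vartheta_{i+1}\qquad(0\le i<N).\tag{4}$$

*As $N\to\infty$, $\lambda_N\sim 2N^2/\varpi^2$.*

Without the final distance term, the best coefficient is OGM's, which is asymptotic to $N^2/2$. The stronger inequality therefore retains a fraction $4/\varpi^2\approx0.58$ of it.

The dimension assumption is needed only for lower bounds and uniqueness. Our optimality statements concern fixed-step methods, not adaptive ones. Initial conditions with no distance term, such as that of OGM-G, are not covered.

The proofs start from the triangular factorization and the coordinates $(E_i,D_i)$ of [1]. Two obstacles are new. The final distance makes the dual constraint quadratic in $W$, and eliminating $W$ in its presence is what produces the sphere. The resulting problem also no longer reduces to a scalar recursion. We instead show that it is convex in squared coordinates, and deduce the signs of the dual multipliers from its optimality conditions.

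**Outline.** Section 2 sets up dual certificates and reviews earlier work. Section 3 studies paths. Section 4 proves Theorems 1.1 and 1.2, and Section 5 proves Theorems 1.3 and 1.4. Two routine arguments appear in the appendix.

## 2 Preliminaries

We write $\mathbf 1$ for the all-ones vector, $e_0,\dots,e_N$ for the coordinate vectors, and $[i=0]$ for the indicator of $i=0$. Set $\delta_i=1-[i=0]$.

**Performance Estimation Problems.** We use the framework of [5, 6]. Translate so that $x_\star=0$ and $f_\star=0$. Put $y_i=x_i-g_i$ and $h_i=f(x_i)-\frac12\|g_i\|^2$, with $y_\star=g_\star=0$ and $h_\star=0$. By the interpolation theorem of [6], such data come from a $1$-smooth convex function exactly when

$$\mathcal Q_{i,j}:=h_i-h_j-\langle g_j,y_i-y_j\rangle\ge0\qquad\text{for all } i,j\in\{\star,0,\dots,N\}.$$

In these variables a method reads

$$y=y_0\mathbf 1-\widetilde Wg,\qquad \widetilde W=W-\mathbf 1e_0^\top,\tag{5}$$

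where $\widetilde W$ is lower triangular with diagonal entries $\delta_i$. For a matrix $A$, define

$$\mathcal S_A=\tfrac12\|y_0\|^2+\alpha_0\langle y_0,g_0\rangle+\tfrac{\beta_0}2\|g_0\|^2-\tfrac\kappa2\|y_N\|^2-\tfrac\beta2\|g_N\|^2-\sum_{i,j}A_{i,j}\langle y_i,g_j\rangle .$$

We call $A$ a *certificate* for $(W,a,c)$ if its off-diagonal entries are nonpositive,

$$A\mathbf 1\ge\alpha e_N,\qquad A^\top\mathbf 1\ge a_Fe_0+\kappa e_N,$$

and $\mathcal S_A$ is a positive semidefinite form in $(y_0,g)$ after substituting (5). Appendix A.1 proves the following duality statement.

**Proposition 2.1.** *If $(W,a,c)$ has a certificate, then $W$ guarantees $(a,c)$ in every dimension. If $W$ guarantees $(a,c)$ in some dimension $d\ge N+2$, then for each $\varepsilon\in(0,1)$ the triple $(W,a,(1-\varepsilon)c)$ has a certificate with $A\mathbf 1>0$.*

**Triangular Factorizations.** A certificate with $A\mathbf 1>0$ is strictly diagonally dominant, hence nonsingular. By [1, Proposition 2.3], it factors as $A=TC$, where $T$ is upper triangular with positive diagonal and $C$ is unit lower triangular. Both factors have nonpositive off-diagonal entries and nonnegative inverses, and $T^\top\mathbf 1\ge0$.

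Define the nonnegative vectors $b=T^{-1}e_N$, $p=T^\top\mathbf 1$, and $q=C^{-\top}e_N$, and set

$$E_0=\alpha_0b_0,\qquad E_i=\sum_{j<i}p_jb_j\quad(1\le i\le N+1),\qquad D_i=\sum_{j\ge i}q_jb_j\quad(0\le i\le N+1).\tag{6}$$

Let $b^{(i)}$ be $b$ with its entries of index less than $i$ replaced by zero, and let $v^{(i)}=C^{-1}b^{(i)}$. The next lemma restates the two cut estimates from the proof of [1, Lemma 5.6].

**Lemma 2.2.** *The numbers (6) satisfy (P2). For $0\le i\le N$, the vector $v^{(i)}$ vanishes at indices $j<i$, satisfies $(Av^{(i)}-e_N)_j=0$ for $j\ge i$, and obeys*

$$v^{(i)}_i=b_i,\qquad v^{(i)}_N=D_i,\qquad 0\le v^{(i)}\le D_i\mathbf 1 .$$

*Furthermore,*

$$E_{i+1}=T_{i,i}b_i+\sum_{k<i<j}(-T_{k,j})\,b_j.\tag{7}$$

*In particular, $b_i\le D_i$ and $T_{i,i}b_i\le E_{i+1}$.*

*Proof.* We have $E_{N+1}=\mathbf 1^\top Tb=1$. Since $C\mathbf 1=T^{-1}A\mathbf 1\ge\alpha b$, also $\alpha D_i\le\alpha q^\top b\le q^\top C\mathbf 1=1$. The equalities for $v^{(i)}$ follow from triangularity. If $v^{(i)}$ had a positive maximum at an index $j<N$, then $(Av^{(i)})_j\ge(A\mathbf 1)_jv^{(i)}_j>0$, which is impossible. Hence $v^{(i)}\le D_i\mathbf 1$, and so $E_0\le\alpha_0D_0$. Finally, (7) follows by summing the rows $k<i$ of $Tb=e_N$. ∎

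### 2.1 Related Work

**Exactly optimal methods.** OGM was found numerically in [5] and analyzed in [2]. Drori [7] proved it optimal among deterministic methods. The work closest to ours is [1], which established optimality and uniqueness of OGM, OGM-G, and Lemniscate acceleration among fixed-step methods. For strongly convex functions, Vernimmen, Glineur, Goujaud, and Taylor [8] obtained such a result for the ratio of final to initial gradient norm.

**Weighted criteria.** Drori [9] determined the exact oracle complexity of final suboptimality under weighted combinations of the three *initial* measures. His result allows adaptive methods and strong convexity, so we claim no novelty for the optimal value when $c=(0,c_F,0)$. Kim and Fessler [10] gave methods with both suboptimality and gradient bounds. Shu and Wang [11] studied H-duality for general quadratic criteria. We know of no earlier exact solution of the design problem for mixed final criteria.

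**Proximal-type inequalities.** Inequality (3) is the one used by Grimmer, Shu, and Wang [12] to define $s$-composable stepsize schedules. For $N=2^k-1$, the silver schedule [13] satisfies it with $\lambda+1=(N+1)^{\log_2(1+\sqrt2)}$. Theorem 1.3 gives the optimum once momentum is allowed. Its multipliers are those already known for Lemniscate acceleration [1, 3], but we have not seen the stronger inequality stated.

## 3 The Path Problem

We use two identities, both obtained by expansion:

$$2\chi(P,P')=\chi(P,P)+\chi(P',P')+(E-E')^2+\beta(D-D')^2+\kappa(R-R')^2,\tag{8}$$

$$\kappa\,\chi(P,P')=1-HH'-\kappa EE'-\kappa\beta DD'.\tag{9}$$

Condition (P1) says that $2R_i-\kappa R_i^2=n_i$, where

$$n_i=E_i^2+(\beta-[i=0]\beta_0)D_i^2 .$$

Thus $H_i=\sqrt{1-\kappa n_i}$ and $R_i=n_i/(1+H_i)$. A path is therefore determined by its planar coordinates $(E_i,D_i)$, which must satisfy $\kappa n_i\le1$. Taking $i=N+1$ shows that $\kappa\le1$ is necessary.

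If $D_i=0$, then (8) and (P3) force $(E_{i+1},D_{i+1})=(E_i,0)$. Repeating this gives

$$D_i=0\quad\Longrightarrow\quad(E_j,D_j)=(1,0)\ \text{ for all }j\ge i.\tag{10}$$

Together with (P2), this shows $D_0>0$.

Call a path *strict* if all $N+1$ inequalities in (P3) are strict. Call $(a,c)$ *critical* if it has a path but no strict path.

**Lemma 3.1 (The Shape of a Critical Path).** *If $(a,c)$ is critical, every path has the following properties.*

1. *All inequalities in (P3) are tight, and $E_0=\alpha_0D_0$.*
2. *$0<E_0<\dots<E_{N+1}$ and $D_0\ge\dots\ge D_N>0$.*
3. *The ratios $\psi_i=(1-E_i)/D_i$ satisfy $\psi_0\ge\dots\ge\psi_N\ge1$.*
4. *Either $H_0,\dots,H_N$ are all positive, or $H_0=\dots=H_{N+1}=0$.*
5. *If $c_G=0$, then $D_i=1/\alpha$ for all $i\le N$.*

*Proof.* Fix a path and let $P_0,\dots,P_N$ vary near it, subject to (P1) and $\alpha D_i\le1$. If the path has $E_0=\alpha_0D_0$, impose this equation too. We may ignore the sign constraints. Indeed, replacing $E_i,D_i,H_i$ by their absolute values preserves (P1) and (P2), and it does not increase

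$$\gamma_i:=\chi(P_i,P_{i+1})-\delta_iD_iE_{i+1}.$$

For $\kappa>0$ this follows from (9), and for $\kappa=0$ it is immediate. Since no strict path exists, our path locally minimizes $\max_i\gamma_i$, with value zero.

We check the constraint qualification. The gradient of (P1) at $P_i$ is proportional to $(-E_i,-(\beta-[i=0]\beta_0)D_i,H_i)$. If $H_i\neq0$, all active side constraints have independent gradients. If $H_i=0$, then $n_i=1/\kappa\ne0$, so the equality constraints still do. An active bound $\alpha D_i\le1$ is then dependent on them only if $E_i=0$, or if $i=0$ and $E_0=\alpha_0D_0$ is imposed. In both cases $D_i$ is already maximal subject to the equalities, because (P1) implies $n_i\le1/\kappa$. We then drop the redundant bound.

Consequently, the path is a stationary point of

$$\sum_{i=0}^N\Bigl(\pi_i\gamma_i-\frac{\nu_i}2\bigl(\chi(P_i,P_i)+[i=0]\beta_0D_0^2\bigr)+o_iD_i\Bigr)+\sigma(E_0-\alpha_0D_0).$$

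Here $\pi\ge0$, $\pi\neq0$, $o\ge0$, and every multiplier of an inactive constraint is zero. Put $\pi_{-1}=0$ and $\omega_i=o_iD_i\ge0$. Differentiating in $R_i$, and then along the vector $P_i$, gives

$$\pi_{i-1}H_{i-1}+\pi_iH_{i+1}=\nu_iH_i,\qquad \pi_{i-1}R_{i-1}+\pi_iR_{i+1}=\nu_iR_i+\omega_i.\tag{11}$$

These imply $\nu_i=\pi_{i-1}+\pi_i-\kappa\omega_i$. Define

$$K_i=\pi_i(R_{i+1}-R_i),\qquad I_i=\pi_i(E_{i+1}-E_i),\qquad V_i=\beta\pi_i(D_i-D_{i+1}),$$

with $K_{-1}=V_{-1}=0$. Substituting $\nu_i$ into (11) and into the derivatives in $E_i$ and $D_i$ yields

$$K_i-K_{i-1}=\omega_iH_i,\tag{12}$$

$$I_{i-1}-I_i=\delta_{i-1}\pi_{i-1}D_{i-1}+\kappa\omega_iE_i\quad(i\ge1),\qquad \sigma=I_0+\kappa\omega_0E_0,\tag{13}$$

$$V_i-V_{i-1}=\delta_i\pi_iE_{i+1}+[i=0](\pi_0\beta_0D_0+\sigma\alpha_0)\qquad\text{whenever }o_i=0.\tag{14}$$

All three sequences are monotone. First, (12) gives $0\le K_0\le\dots\le K_N$. If $\pi_N>0$, it follows that $R_N\le R_{N+1}$, and tightness of the last step gives

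$$D_N=\chi(P_N,P_{N+1})=H_{N+1}(R_N-R_{N+1})+1-E_N\le1-E_N.\tag{15}$$

Hence $I_N\ge\pi_ND_N$ in every case. By (13),

$$\sigma\ge I_0\ge\dots\ge I_N\ge0,\qquad I_i\ge\pi_iD_i\quad(i\ge1).$$

If $o_i>0$, then $D_i=1/\alpha$ is maximal, so $V_{i-1}\le0\le V_i$. Combined with (14), this gives $0\le V_0\le\dots\le V_N$.

Let $k$ be the last index with $\pi_k>0$. If $D_k=0$, then $k\ge1$ and $o_k=0$, and (10) and (14) give $0=V_k\ge\pi_k$. So $D_k>0$. Suppose $k<N$. Then $V_{k+1}=K_{k+1}=0$, and monotonicity forces $D_{k+1}=D_k$ and $R_{k+1}=R_k$. By (P1),

$$E_{k+1}^2=E_k^2-[k=0]\beta_0D_0^2 .$$

This contradicts $I_k\ge\pi_kD_k>0$ if $k\ge1$, and it contradicts $I_0\ge0$ if $k=0$. Therefore $k=N$ and $I_N>0$. Every $I_i$, every $\pi_i$, and $\sigma$ are now positive, which proves (1) and (2).

The slopes $(D_i-D_{i+1})/(E_{i+1}-E_i)=V_i/(\beta I_i)$ are nondecreasing. The ratio $1/\psi_i$ is the average of the slopes with index $j\ge i$, weighted by $E_{j+1}-E_j$. So it is nondecreasing too, and (15) completes (3).

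By (11), if $H_i=0$ for some $i\le N$, then its neighbors vanish as well. This proves (4).

For (5), suppose $\beta=\alpha$ and $\alpha D_N<1$. Then $o_N=0$, and (14) gives $V_{N-1}=\pi_N(\beta D_N-1)<0$, a contradiction. So $D_N=1/\alpha$, and (2) gives the claim. ∎

**Lemma 3.2 (Hidden Convexity).** *The set of paths is convex in the variables $(E_i^2,D_i^2)_{i=0}^N$. If $(a,c)$ is critical, it is a single point.*

*Proof.* In these variables, (P2) and $\kappa n_i\le1$ are linear constraints. Moreover, $H_i^2$ is affine, and so is $R_i$ when $\kappa=0$. By (9) for $\kappa>0$, and directly for $\kappa=0$, each $\gamma_i$ is an affine function minus a nonnegative combination of

$$E_iE_{i+1},\qquad D_iD_{i+1},\qquad H_iH_{i+1},\qquad D_iE_{i+1}.$$

Each product is the geometric mean of two affine functions, hence concave. This proves convexity.

Let $P$ and $\bar P$ be paths for a critical pair. Their midpoint in squared coordinates is a path, and all three are tight by Lemma 3.1. Equality in the concavity of the geometric mean gives $E_i\bar E_{i+1}=\bar E_iE_{i+1}$ for $i\ge0$, and $D_i\bar E_{i+1}=\bar D_iE_{i+1}$ for $i\ge1$. Working backward from $E_{N+1}=\bar E_{N+1}=1$ gives $E=\bar E$, and then $D_i=\bar D_i$ for $i\ge1$. Finally, $D_0=E_0/\alpha_0=\bar D_0$. ∎

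The next proposition, proved in Appendix A.2, describes how paths depend on the final weights.

**Proposition 3.3 (Perturbations and Limits).** *Fix $a$.*

1. *If $(a,c)$ has a strict path, it has infinitely many paths. Also, $(a,c')$ has a path for all weights $c'$ near $c$ with $c'_D\le1$.*
2. *Let $c^{(k)}\to c\neq0$, and let $P^{(k)}$ be a path for $(a,c^{(k)})$. Then $(a,c)$ has a path. If $(a,c)$ is critical, $P^{(k)}$ converges to its unique path.*
3. *The set of $c$ admitting a path is bounded. For each such $c$, the pair $(a,c+(0,0,t))$ is critical for some $t\ge0$.*

## 4 Uniqueness and Optimality under Weighted Criteria

### 4.1 Projection onto the Path Problem

The term $-\frac\kappa2\|y_N\|^2$ in $\mathcal S_A$ is quadratic in $W$. We linearize it with one extra variable and then restrict to subspaces on which $W$ has no effect. This device is in the spirit of Arveson's distance formula for triangular operators [14].

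**Lemma 4.1 (Eliminating $W$).** *Let $A$ be a certificate for $(W,a,c)$ with $A\mathbf 1>0$. Then (6) gives the planar coordinates of a path, and*

$$\chi(P_i,P_{i+1})\le\delta_iT_{i,i}b_i^2\le\delta_iD_iE_{i+1}\qquad(0\le i\le N).\tag{16}$$

*Proof.* Take scalar data. For $\kappa>0$, add $(\tau+\kappa y_N)^2/\kappa$ to $2\mathcal S_A$. This gives the positive semidefinite form

$$\mathcal B_W(y_0,g,\tau)=y_0^2+2y_0(\alpha_0g_0-\mathbf 1^\top u)+\beta_0g_0^2-\beta g_N^2+\frac{\tau^2}\kappa+2(\widetilde Wg)^\top u,\tag{17}$$

where $u=Ag-\tau e_N$. For $\kappa=0$, we use the same formula with $\tau=0$ and the term $\tau^2/\kappa$ omitted.

Fix $i$. For scalars $s,t$, with $t=-s$ if $\kappa=0$, choose

$$g=s\,v^{(i)}+t\,v^{(i+1)},\qquad \tau=s+t,\qquad y_0=-(sE_i+tE_{i+1}).\tag{18}$$

Then $g_j=0$ for $j<i$, and $g_i=sb_i$. Since $u=T(sb^{(i)}+tb^{(i+1)})-\tau e_N$, we also have $u_j=0$ for $j>i$, and $u_i=-tT_{i,i}b_i$. Thus

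$$(\widetilde Wg)^\top u=-\delta_iT_{i,i}b_i^2\,st$$

for every method $W$. By (6), $\alpha_0g_0-\mathbf 1^\top u=sE_i+tE_{i+1}$ and $g_N=sD_i+tD_{i+1}$. Therefore

$$0\le\mathcal B_W=\frac{(s+t)^2}\kappa-(sE_i+tE_{i+1})^2-\beta(sD_i+tD_{i+1})^2+[i=0]\beta_0b_0^2s^2-2\delta_iT_{i,i}b_i^2\,st.\tag{19}$$

Replacing $\beta_0b_0^2$ by $\beta_0D_0^2$ only increases the right side. If $\kappa=0$, taking $(s,t)=(1,-1)$ and using (8) then gives the first inequality in (16).

If $\kappa>0$, the coefficients of $s^2$ and $t^2$ show that $\kappa n_i\le1$ and $\kappa n_{i+1}\le1$. So the points $P_i$ and $P_{i+1}$ are defined. By (9), the enlarged right side equals

$$\frac{(sH_i+tH_{i+1})^2}{\kappa}+2st\bigl(\chi(P_i,P_{i+1})-\delta_iT_{i,i}b_i^2\bigr).\tag{20}$$

The off-diagonal entry of a positive semidefinite $2\times2$ matrix is at most the geometric mean of its diagonal entries. This again gives the first inequality in (16). Lemma 2.2 supplies the second inequality and (P2). ∎

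**Lemma 4.2 (Uniqueness of the Completion).** *At most one method guarantees a critical pair $(a,c)$ in dimension $d\ge N+2$.*

*Proof.* Let $W$ guarantee $(a,c)$. We first show that it has a certificate determined by the unique path $P$.

Take the certificates of Proposition 2.1 along a sequence $\varepsilon\to0$. By Lemma 4.1 and Proposition 3.3, their paths converge to $P$. Since $P$ is tight, (16) and Lemma 2.2 force

$$b_i\to D_i>0,\qquad T_{i,i}b_i\to E_{i+1}>0\qquad(i\ge1).$$

The same limits hold for $i=0$. This is because each approximating path has $E_0=\alpha_0b_0$ and $E_1=T_{0,0}b_0$, while $P$ has $E_0=\alpha_0D_0$.

By (7), the entries of $T$ above the first superdiagonal tend to zero. Then $Tb=e_N$ gives $T_{i,i+1}\to-E_{i+1}/D_{i+1}$ for $i<N$. The factors $C$ are bounded, by their signs and $C\mathbf 1\ge0$. Along a subsequence we thus obtain a certificate $A=TC$ for $(W,a,c)$ with nonsingular factors. The conclusions of Lemma 2.2 pass to this limit, and $A_{j,j+1}=T_{j,j+1}<0$.

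In the limit, $v=v^{(i)}$ satisfies $v_i=D_i$ and $v\le D_i\mathbf 1$. If $v_j=D_i$ for some $i\le j<N$, then

$$0=(Av)_j=(A\mathbf 1)_jD_i+\sum_{l\ne j}(-A_{j,l})(D_i-v_l).$$

All terms are nonnegative, so $v_{j+1}=D_i$. Hence $v^{(i)}=D_i(e_i+\dots+e_N)$. These vectors form a basis, so $Cv^{(i)}=b^{(i)}$ determines $C$. Thus $A$ depends only on $P$.

Now let $\bar W$ also guarantee $(a,c)$. It has the same certificate, so both $\mathcal B_W$ and $\mathcal B_{\bar W}$ are positive semidefinite. For each $i$, take the vector (18) with $(s,t)=(H_{i+1},-H_i)$, or with $(s,t)=(1,-1)$ if all $H_j$ vanish. Denote the resulting $g$ and $u$ by $g^{i}$ and $u^{i}$. Since $b_0=D_0$ and (16) is tight, the right side of (19) is zero. So these vectors lie in the kernels of both forms.

The matrix $\Delta=W-\bar W$ is strictly lower triangular, and $\mathcal B_W-\mathcal B_{\bar W}=2u^\top\Delta g$. Polarization gives

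$$(u^j)^\top\Delta g^i+(u^i)^\top\Delta g^j=0\qquad\text{for all }i,j.$$

By the supports of these vectors, $(u^i)^\top\Delta g^j=0$ when $i\le j$. It therefore vanishes for all $i,j$. By Lemma 3.1(4), $t\ne0$ for every $i$, and $s\neq0$ for $i<N$. So $u^0,\dots,u^N$ is a basis, and so is $g^0,\dots,g^{N-1},e_N$. As $\Delta e_N=0$, we conclude that $\Delta=0$. ∎

### 4.2 The Method of a Critical Path

**Lemma 4.3.** *If $(a,c)$ is critical, then (2) defines a fixed-step method that guarantees $(a,c)$.*

*Proof.* By tightness, the term $j=n$ in (2) has coefficient $\delta_n$. So (2) is trivial for $n=0$, and $g_n$ cancels for $n\ge1$. It thus defines a fixed-step method.

Let $\zeta_n=\sum_{j\le n}(g_j-g_{j-1})/D_j$ for $0\le n\le N$, and let $\zeta_{N+1}=0$. Define $A$ by

$$(Ag)_n=E_{n+1}(\zeta_n-\zeta_{n+1}).$$

For $n<N$ this equals $(E_{n+1}/D_{n+1})(g_n-g_{n+1})$. The last row has $A_{N,N}=1/D_N$ and $A_{N,j}=1/D_j-1/D_{j+1}$ for $j<N$. With $\psi_{N+1}=0$,

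$$A\mathbf 1=e_N/D_0,\qquad (A^\top\mathbf 1)_j=\psi_j-\psi_{j+1}+[j=0]\alpha_0 .$$

By (P2), Lemma 3.1, and $\kappa\le1$, the matrix $A$ meets all the linear conditions on a certificate.

It remains to compute $\mathcal S_A$. For $X\in\{E,D,R\}$, let $z_n^X=\sum_{j<n}(X_{j+1}-X_j)\zeta_j$, and put $y_{-1}=y_0$. Summing (2) by parts gives

$$m_n:=E_n(y_0-y_{n-1})=E_nz_n^E+\beta D_nz_n^D-H_nz_n^R\qquad(0\le n\le N+1).\tag{21}$$

Let $\Phi_n=\frac12(\|z_n^E\|^2+\beta\|z_n^D\|^2+\kappa\|z_n^R\|^2)$. Apply the rule

$$X'z'-Xz=\tfrac12(X'-X)(z'+z)+\tfrac12(X'+X)(z'-z)$$

to each product in (21). Using $\chi(P_{n+1},P_{n+1})=0$, we get

$$\langle m_{n+1}-m_n,\zeta_n\rangle=\Phi_{n+1}-\Phi_n+\tfrac12\chi(P_n,P_n)\|\zeta_n\|^2 .$$

Sum over $0\le n\le N$, and use the definition of $m_n$ on the left. Since $D_0\zeta_0=g_0$ and $E_0\zeta_0=\alpha_0g_0$,

$$\langle y_0,z^E_{N+1}\rangle+\alpha_0\langle y_0,g_0\rangle-\sum_{i,j}A_{i,j}\langle y_i,g_j\rangle=\Phi_{N+1}-\tfrac{\beta_0}2\|g_0\|^2 .$$

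Write $z=y_0-z^E_{N+1}$ and $w=z^R_{N+1}$. Summation by parts gives $z^D_{N+1}=-g_N$, and (21) gives $y_N=z+\sqrt{1-\kappa}\,w$. Therefore

$$2\mathcal S_A=\|z\|^2+\kappa\|w\|^2-\kappa\|y_N\|^2=\bigl\|\sqrt{1-\kappa}\,z-\kappa w\bigr\|^2\ge0 .$$

So $A$ is a certificate, and Proposition 2.1 applies. ∎

Equation (21) also shows that the method can be run while storing a fixed number of vectors.

### 4.3 Proof of Theorem 1.1

If some method guarantees $(a,c)$, then Proposition 2.1 and Lemma 4.1 give paths for $(a,(1-\varepsilon)c)$. Proposition 3.3(2) then gives one for $(a,c)$. Conversely, suppose a path exists. By Proposition 3.3(3), increasing $c_G$ if necessary makes the pair critical. The method of Lemma 4.3 for that pair also guarantees $(a,c)$.

If $(a,c)$ is critical, there is exactly one path by Lemma 3.2. By Lemmas 4.2 and 4.3, there is exactly one method, namely (2).

Finally, suppose a strict path exists. By Proposition 3.3(1), there are infinitely many paths, and some $W$ guarantees $(a,(c_D,c_F/t_0,c_G/t_0^2))$ for some $t_0\in(0,1)$. Applying this guarantee to $tf$ shows that $I+t(W-I)$ guarantees $(a,c)$ for every $t\in[t_0,1]$. These methods are distinct unless $W=I$. If $W=I$, then gradient descent with any stepsize in $[0,1]$ guarantees $(a,c)$, because it increases none of the three measures. Either way there are infinitely many methods. ∎

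### 4.4 Proof of Theorem 1.2

The rescaling $f\mapsto s^2f(\cdot/s)$, $x_0\mapsto sx_0$ multiplies all three measures by $s^2$. So a method has worst-case value at most $r>0$ exactly when it guarantees $(a,c/r)$. By Theorem 1.1, such a method exists exactly when $(a,c/r)$ has a path.

The set of these $r$ contains $\beta$, as the method $W=I$ shows. It is closed and bounded away from zero by Proposition 3.3. Its least element is therefore $r(a,c)$, and this value is attained. The existence of a path requires $c_D/r\le1$.

If $r(a,c)>c_D$, a strict path would allow a smaller $r$ by Proposition 3.3(1). So $(a,c/r(a,c))$ is critical, and the optimal method is unique. ∎

*Remark.* Since $V$ is nondecreasing, a critical path has two phases: $D_0=\dots=D_m$ for some $m$, after which $D_i$ strictly decreases. Suppose $a=(1,0,0)$ and $c_D=0$. Writing $E_{i+1}=2D_0\theta_i^2$ for $i<m$ turns the tight steps of the first phase into $\theta_0=1$ and $\theta_i^2-\theta_i=\theta_{i-1}^2$. This is the OGM recursion. The optimal method for a mixture of suboptimality and gradient norm thus follows OGM through $x_{m-1}$.

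## 5 Uniqueness and Optimality for Proximal-Type Inequalities

In this section $a=(1,0,0)$, so $\alpha_0=\beta_0=1$.

### 5.1 Proof of Theorem 1.3

By [3], there are unique $\Omega=\Omega_N>0$ and $1=\rho_0>\dots>\rho_{N+1}=0$ satisfying

$$\Omega(\rho_i-\rho_{i+1})^2=\rho_i(1-\rho_{i+1}^2)\qquad(0\le i\le N).\tag{22}$$

By [1, Theorem 1.3], for $d\ge N+2$ one has $r(a,(0,0,1))=1/\Omega^2$, and Lemniscate acceleration is the only method attaining this value.

Take any weights with $\beta=\Omega^2$, $\alpha\le\Omega$, and $\kappa\le1$. Set

$$E_0=D_0=\frac1\Omega,\qquad E_i=\frac{1-\rho_i^2}{1+\rho_i^2},\qquad D_i=\frac{2\rho_i}{\Omega(1+\rho_i^2)}\quad(i\ge1).$$

Then (P2) holds and every $n_i$ equals one. So all $R_i$ coincide, and

$$\chi(P_i,P_j)=1-E_iE_j-\Omega^2D_iD_j,$$

whatever the curvature $\kappa$. For $i\ge1$ this gives

$$\chi(P_i,P_{i+1})=\frac{2(\rho_i-\rho_{i+1})^2}{(1+\rho_i^2)(1+\rho_{i+1}^2)}=D_iE_{i+1}$$

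by (22). The same calculation with $\rho_0=1$ gives $1-\Omega^2D_0D_1=D_0E_1$, which says $\chi(P_0,P_1)=0$. We have a path, so some method guarantees $(a,c)$.

Smooth convexity gives $\frac12\|\nabla f(x)\|^2\le f(x)-f_\star\le\frac12\|x-x_\star\|^2$. Hence $\mathcal M_c(x)\ge\frac\beta2\|\nabla f(x)\|^2$ for all weights. By the quoted theorem, every attainable pair has $\beta\le\Omega^2$, and only Lemniscate acceleration can attain one with $\beta=\Omega^2$. Inequality (3) has $(\kappa,\alpha,\beta)=(1,1+\lambda,(1+\lambda)^2)$, so the claims about (3) follow.

Conversely, consider any path for weights with $\beta=\Omega^2$. Then $\kappa\le1$. By (8), its planar coordinates also define a path for $(a,(0,0,\Omega^2))$. That pair has one method, and so by Theorem 1.1 it has one path, the one above. Hence $D_0=1/\Omega$, and (P2) gives $\alpha\le\Omega$. Applying these conclusions to the weights $c\,\Omega^2/\beta$ proves the remaining claims. ∎

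### 5.2 Proof of Theorem 1.4

Here $c=(1,\lambda,0)$, so $\kappa=1$ and $\alpha=\beta=1+\lambda$. By Theorem 1.3, $\lambda=\Omega_N-1>0$ is attainable. By Proposition 3.3, a largest attainable value $\lambda_N$ exists and gives a critical pair. Its method is therefore unique.

By Lemma 3.1, the path is tight and has $E_0=D_0=\dots=D_N=1/\alpha$. Put $\varrho=\sqrt{1-1/\alpha}$. Condition (P1) gives $H_0=\varrho$, $H_{N+1}=0$, and

$$(E_i,H_i)=\varrho\,(\sin\vartheta_i,\cos\vartheta_i)\qquad(1\le i\le N)$$

for increasing angles in $(0,\pi/2]$. Set $\vartheta_0=0$. By (9), tightness of step $i<N$ reads

$$\varrho^2\bigl(1-\cos(\vartheta_{i+1}-\vartheta_i)\bigr)=\frac\varrho\alpha\sin\vartheta_{i+1},$$

which is (4). Tightness of the last step reads $1-E_N=1/\alpha$, or $\tan^2\vartheta_N=\lambda$. Conversely, these formulas turn any solution of (4) with the stated endpoints into a path. This proves the characterization of $\lambda_N$.

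For the asymptotics, let $\ell=\sqrt{\lambda_N(\lambda_N+1)}$, which tends to infinity with $N$. By (4), the increments $\vartheta_{i+1}-\vartheta_i$ tend to zero uniformly, and

$$N=\sum_{i<N}\frac{\sqrt{2\ell}\,\sin\frac{\vartheta_{i+1}-\vartheta_i}2}{\sqrt{\sin\vartheta_{i+1}}}=(1+o(1))\sqrt{\frac\ell2}\,\sum_{i<N}\frac{\vartheta_{i+1}-\vartheta_i}{\sqrt{\sin\vartheta_{i+1}}}.$$

The last sum is a right-endpoint Riemann sum of a decreasing integrable function, and $\vartheta_N\to\pi/2$. By dominated convergence it tends to $\int_0^{\pi/2}(\sin\vartheta)^{-1/2}\,d\vartheta=\varpi$. Hence $\lambda_N\sim\ell\sim2N^2/\varpi^2$. ∎

For $N=1$, equation (4) gives $\lambda_1=(1+\sqrt5)/2$, and (2) is a gradient step of that length. The corresponding stepsizes of OGM and Lemniscate acceleration are $3/2$ and $\sqrt2$.

## 6 Conclusion

When the initial distance has positive weight, a single convex path problem determines which weighted guarantees fixed-step methods can attain and when the method is unique. Each final measure has its own role in this problem. The distance weight curves the surface, the suboptimality weight tightens the barrier $\alpha D\le1$, and the gradient weight raises the cost of moving in $D$. OGM runs along the barrier in the flat case. Lemniscate acceleration runs along a circle of latitude, whose chords are unaffected by curvature, and this is why it controls the final distance at no cost.

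We leave open the strongly convex analogue, the comparison with adaptive methods, and the exact trade-off when one method must satisfy two separate bounds instead of one bound on a sum.

## A Deferred Proofs

### A.1 Proof of Proposition 2.1

Expanding the measures gives

$$\mathcal M_a(x_0)=\tfrac12\|y_0\|^2+\alpha_0\langle y_0,g_0\rangle+\tfrac{\beta_0}2\|g_0\|^2-a_F\mathcal Q_{\star,0},$$

$$\mathcal M_c(x_N)=\tfrac\kappa2\|y_N\|^2+\tfrac\beta2\|g_N\|^2+\alpha\mathcal Q_{N,\star}+\kappa\mathcal Q_{\star,N}.$$

Given $A$, set $\lambda_{i,j}=-A_{i,j}$ for $i\ne j$, together with $\lambda_{i,\star}=(A\mathbf 1)_i$ and $\lambda_{\star,j}=(A^\top\mathbf 1)_j$. Then $\sum\lambda_{i,j}\mathcal Q_{i,j}=\sum A_{i,j}\langle y_i,g_j\rangle$. Every combination of the $\mathcal Q_{i,j}$ in which the function values cancel arises in this way. Hence

$$\mathcal M_a(x_0)-\mathcal M_c(x_N)=\mathcal S_A+\sum\lambda_{i,j}\mathcal Q_{i,j}-a_F\mathcal Q_{\star,0}-\alpha\mathcal Q_{N,\star}-\kappa\mathcal Q_{\star,N}.\tag{23}$$

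For a certificate, every $\mathcal Q_{i,j}$ has a nonnegative net coefficient. This proves the first claim.

For the second, regard all quantities as linear functions of the vector $F=(f(x_i))_i$ and the Gram matrix $G$ of $(x_0,g_0,\dots,g_N)$. Let $\mathcal K$ be the closed cone defined by $G\succeq0$ and all $\mathcal Q_{i,j}\ge0$. Since $d\ge N+2$, each point of $\mathcal K$ comes from a problem instance. So $\mathcal M_a(x_0)-\mathcal M_c(x_N)\ge0$ on $\mathcal K$. If $\mathcal M_a(x_0)=0$, then $x_0=x_\star$ and $(F,G)=0$. Therefore

$$\mathcal M_a(x_0)-(1-\varepsilon)\mathcal M_c(x_N)>0\qquad\text{on }\mathcal K\setminus\{0\}.$$

This functional thus lies in the interior of the dual cone of $\mathcal K$. That dual cone is the closure of the convex cone generated by the $\mathcal Q_{i,j}$ and the positive semidefinite forms. A convex set and its closure have the same interior. So the functional lies in the generated cone even after subtracting a small positive multiple of $\sum_{i\neq j}\mathcal Q_{i,j}$.

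It is consequently a positive semidefinite form plus a combination of the $\mathcal Q_{i,j}$ with strictly positive coefficients. Comparing with (23) for the weights $(1-\varepsilon)c$ gives a certificate with $A\mathbf 1>0$. ∎

### A.2 Proof of Proposition 3.3

(1) In a strict path, multiply $(E_i,D_i)$ for all $i\le N$ by a factor $t<1$ close to one. The result is again a strict path, and different values of $t$ give different paths because $D_0>0$. Now $\kappa n_i<1$ and $\alpha D_i<1$ for $i\le N$. By continuity, the same planar coordinates define a path for all nearby $c'$ with $c'_D\le1$.

(2) By (8), every path satisfies

$$(E_i-E_{i+1})^2+\beta(D_i-D_{i+1})^2\le\begin{cases}2D_iE_{i+1},&1\le i\le N,\\ \beta_0D_0^2,&i=0.\end{cases}\tag{24}$$

Working backward from $(1,0)$, this bounds $(E_i^{(k)},D_i^{(k)})$ for $i\ge1$. Suppose the limiting weights have $\alpha>0$ or $\beta>\beta_0$. Then (P2) or (24), respectively, bounds $D_0^{(k)}$, and hence $E_0^{(k)}$. Every limit point of $P^{(k)}$ is a path for $(a,c)$, so both claims follow, the second by Lemma 3.2.

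In the remaining case, $\alpha=0$ and $\beta\le\beta_0$. Then $(E_0,D_0)=(1,1)$ and $(E_i,D_i)=(1,0)$ for $i\ge1$ define a path. It has $D_N=0$, so the pair is not critical by Lemma 3.1.

(3) Suppose paths existed along a sequence of weights with $\beta\to\infty$. Backward induction in (24) would give $(E_i,\sqrt\beta D_i)\to(1,0)$ for every $i$. This contradicts $E_0\le\alpha_0D_0$. So $\beta$, and with it $c$, is bounded.

By (2), there is then a largest $t\ge0$ for which $(a,c+(0,0,t))$ has a path. By (1), that pair has no strict path, so it is critical. ∎
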